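# The bootstrap bandwidth for statistical matching and prediction: a counterexample and a short proof of a corrected rate theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The main asymptotic theorem of Barbeito, Cao and Sperlich (2022) states that their bootstrap bandwidth has relative error $O_P(n^{-1/2})$, given four derivatives and a pilot bandwidth of order $n^{-1/2}$. We show that this is false as stated. With Gaussian kernels and errors, that pilot makes the selector inconsistent. Moreover, no selector attains the stated rate for every regression function with four derivatives. We then give a short, self-contained proof of the same conclusion under stronger hypotheses. These are five derivatives of the regression function and of both covariate densities, a compactly supported target density, boundedness, moment and nondegeneracy conditions, a higher-order pilot kernel with bandwidth of order $n^{-1/10}$, and a target sample size of order at least $n$. With the original Gaussian pilot kernel and four derivatives, the same proof gives $O_P(n^{-2/7})$ for a pilot bandwidth of order $n^{-1/7}$.

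**Keywords** Bandwidth selection · Statistical matching · Smooth bootstrap · Rate of convergence · Lower bound

**Mathematics Subject Classification** 62G08 · 62G09 · 62G20

## 1 Introduction

In statistical matching, a regression function is estimated from a source sample of size $n$ and evaluated in a target population with a different covariate distribution. Barbeito et al. (2022), henceforth BCS, select the Nadaraya–Watson bandwidth for this purpose by the smooth bootstrap of Cao and González-Manteiga (1993). Their main asymptotic result, Theorem 4, compares the optimal bandwidth $h_n$ with its bootstrap version $h_n^*$ and asserts that

$$h_n^*-h_n=O_P(n^{-7/10}),\qquad \frac{h_n^*-h_n}{h_n}=O_P(n^{-1/2}).\tag{1}$$

Its hypotheses are a positive second-order kernel, a source density that does not vanish on the target support, four derivatives of that density and of the regression function, two derivatives of the conditional variance, and a pilot bandwidth $g\asymp n^{-1/2}$. The proofs in their supplement take about 120 pages. We know of no other proof and no earlier correction.

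**This theorem cannot be proved at full strength, because it is false.** We disprove it in two ways, and we prove (1) under the stronger hypotheses listed in the abstract and stated precisely in Sect. 2. The proof is short because the criterion is convex near zero. It therefore suffices to estimate its derivative at the single nonrandom point $h_n$, and one Taylor expansion in nine variables does this. No U-statistics are needed, and no result of BCS is used.

The closest earlier work on the positive side is Härdle et al. (1992), who obtained root-$n$ regression bandwidths by double smoothing. See Neumann (1995) for heteroscedastic errors and Hall et al. (1992) for densities. The use of a higher-order pilot, and the passage from the derivative of the criterion to its minimizer, come from that literature. The linearized estimator used below is due to Barbeito (2020) and BCS, and Barreiro-Ures et al. (2021) apply it to cross-validation.

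On the negative side, Bickel and Ritov (1988) found that root-$n$ estimation of the integrated squared second derivative of a density needs $4\frac14$ derivatives. Our lower bound adapts the random-sign construction used for such problems; see also Fan (1991), and Hall and Marron (1991) for bandwidths. Ritov and Bickel (1990) showed that failures of this kind can occur at a fixed distribution. We reach a fixed distribution by the usual Baire category argument.

Section 2 describes the selector and states the corrected theorem. Section 3 gives the two counterexamples, and Sect. 4 concludes. The asymptotic results are proved in the Appendix.

## 2 The selector and its rate of convergence

### 2.1 The criterion in closed form

Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. source sample with covariate density $f$, regression function $m$ and conditional variance $\sigma^2$. Let $X_j^1$, $j\le n_1$, be an independent i.i.d. target sample with distribution $F_1$ and density $f^1$. Write $K_h=K(\cdot/h)/h$, $\mu_j(K)=\int u^jK(u)\,du$, $R(K)=\int K^2$, and

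$$\Psi_\ell(x)=f(x)\,\mathbb E(Y^\ell\mid X=x),\qquad \ell=0,1,2.$$

The BCS criterion is $M(h)=\int\mathbb E\{\tilde m_h(x)-m(x)\}^2dF_1(x)$, which they denote by $\mathrm{MISE}^a$. Here

$$\tilde m_h(x)-m(x)=\frac1{nf(x)}\sum_{i=1}^nK_h(x-X_i)\{Y_i-m(x)\}.\tag{2}$$

For any triple of functions $\Phi=(\Phi_0,\Phi_1,\Phi_2)$ with $\Phi_0(x)>0$, put $m_\Phi=\Phi_1/\Phi_0$ and

$$q_x=\frac{\Phi_1-m_\Phi(x)\Phi_0}{\Phi_0(x)},\qquad p_x=\frac{\Phi_2-2m_\Phi(x)\Phi_1+m_\Phi(x)^2\Phi_0}{\Phi_0(x)^2},$$

$$b(h,x)=\int K(u)q_x(x+hu)\,du,\qquad v(h,x)=\int K(u)^2p_x(x+hu)\,du.$$

For a measure $W$, define

$$M_{\Phi,W}(h)=\int\Big\{\Big(1-\frac1n\Big)b(h,x)^2+\frac{v(h,x)}{nh}\Big\}\,dW(x).\tag{3}$$

Let $K$ be a bounded symmetric density. Then (2) is an average of $n$ i.i.d. variables with mean $b$ and second moment $v/h$, computed at $\Phi=\Psi$. Hence $M=M_{\Psi,F_1}$.

The bootstrap replaces the law of $(X,Y)$ by $n^{-1}\sum_iL_g(x-X_i)L_g(y-Y_i)$, for a symmetric pilot kernel $L$. BCS take $L=K$. This replaces $\Psi$ by

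$$\hat\Psi_\ell(x)=\frac1n\sum_{i=1}^nL_g(x-X_i)Y_{\ell i},\qquad Y_{0i}=1,\quad Y_{1i}=Y_i,\quad Y_{2i}=Y_i^2+g^2\mu_2(L).$$

The bootstrap criterion is therefore $M^*=M_{\hat\Psi,\hat W}$, and the closed expressions of Theorems 1 and 2 of BCS are instances of (3). If $L$ takes negative values, we use this formula as the definition of $M^*$. Three choices of $\hat W$ appear in BCS, and we allow all of them:

- (W1) $\hat W=F_1$.
- (W2) $\hat W$ is the empirical distribution of the target sample, as in their practical selector.
- (W3) $\hat W$ has density $n_1^{-1}\sum_jL_g(x-X_j^1)$. In this case we require $L$ to have compact support.

Since $M(h)\to0$ as $h\to\infty$, minimization has to be local. Following Sect. 3.1 of BCS, we let $h_n$ and $h_n^*$ be the smallest local minimizers of $M$ and $M^*$.

### 2.2 Asymptotic theory

#### 2.2.1 The theoretical criterion

Let $\mathcal C^k$ be the Banach space of functions on $\mathbb R$ whose derivatives of orders $0,\dots,k$ are bounded and uniformly continuous, with norm $\|\phi\|_{(k)}=\max_{j\le k}\|\phi^{(j)}\|_\infty$. Put

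$$\alpha=R(K)\frac{\sigma^2}{f},\qquad \beta=\mu_2(K)\Big(m''+\frac{2m'f'}{f}\Big),\qquad A=\int\alpha\,dF_1,\qquad B=\int\beta^2dF_1.$$

We assume the following.

- (D1) $K$ is a bounded symmetric density with $\int|u|^3K(u)\,du<\infty$.
- (D2) $\Psi_0,\Psi_1\in\mathcal C^4$, $\Psi_2\in\mathcal C^2$ and $\mathbb EY^4<\infty$.
- (D3) $f^1\in\mathcal C^2$ is supported in the interior of a compact interval $J$ on which $f>0$. Also $A>0$ and $B>0$.

The first result is deterministic and applies to both criteria.

**Lemma 1** *Assume (D1)–(D3) and fix $\kappa\ge1$. There are positive constants $\varepsilon,c,C,N$ with the following property. Let $n\ge N$, and let $\Phi\in(\mathcal C^2)^3$ and a signed measure $W$ on $J$ satisfy*

$$\max_\ell\|\Phi_\ell-\Psi_\ell\|_{(2)}\le\varepsilon,\quad |W|(J)\le\kappa,\quad\int\alpha\,dW\ge\frac A2,\quad\int\beta^2dW\ge\frac B2.\tag{4}$$

*Then, for $0<h\le\varepsilon$,*

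$$c\Big(h^2+\frac1{nh^3}\Big)\le M_{\Phi,W}''(h)\le C\Big(h^2+\frac1{nh^3}\Big).\tag{5}$$

*Moreover, $M_{\Phi,W}$ has exactly one critical point in $(0,\varepsilon]$, and it lies in $[cn^{-1/5},Cn^{-1/5}]$.*

Under (4), the smallest local minimizer is thus also the minimizer over $(0,\varepsilon]$. The proof also gives $h_n=(A/B)^{1/5}n^{-1/5}+O(n^{-2/5})$, which is the expansion in Theorem 3 of BCS.

#### 2.2.2 The bootstrap criterion

For an integer $r\ge2$, consider one further condition.

- (E$_r$) $L\in\mathcal C^3$ is symmetric, and $L,L',L'',L'''$ are integrable. Further, $\int L=1$, $\mu_j(L)=0$ for $0<j<r$, and $\int|u|^r|L(u)|\,du<\infty$. The functions $\Psi_0,\Psi_1,f^1$ belong to $\mathcal C^r$.

**Theorem 1** *Assume (D1)–(D3) and (E$_r$). Let $g$ be nonrandom, with $g\to0$ and $ng^6\to\infty$, and let $n_1\to\infty$. For each of (W1)–(W3), $h_n^*$ exists with probability tending to one, and*

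$$\frac{h_n^*-h_n}{h_n}=O_P\Big(n^{-1/2}+n_1^{-1/2}+g^r+\frac1{ng^5}\Big).\tag{6}$$

*Under (W1), the term $n_1^{-1/2}$ is absent.*

Substituting particular values of $r$ and $g$ gives the corrected form of the BCS theorem.

**Corollary 1** *Assume (D1)–(D3). Under (W2) or (W3), assume also $n=O(n_1)$.*

*(a) If (E$_5$) holds and $g\asymp n^{-1/10}$, then (1) holds.*

*(b) If (E$_2$) holds and $g\asymp n^{-1/7}$, the relative error is $O_P(n^{-2/7})$.*

With $\varphi$ the standard normal density, $L(u)=(15-10u^2+u^4)\varphi(u)/8$ is admissible in (a) under (W1) or (W2). Part (b) includes the original choice $L=K=\varphi$ under (W1) or (W2), and needs no smoothness beyond (D2) and (D3).

## 3 Failure of the original statement

Throughout this section we use the model

$$Y=m(X)+U,\qquad U\sim N(0,1)\text{ independent of }X,\qquad f,m\in\mathcal C^4,\tag{7}$$

together with (D3). Then (D2) holds. With $K=\varphi$, so do all the assumptions (B1)–(B4) of BCS. An infinitely smooth example is $f=\varphi$ and $m=\sin$, with any smooth compactly supported $f^1$.

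### 3.1 A pilot bandwidth of order $n^{-1/2}$

**Proposition 1** *Assume (7) and (D3). Let $K=L=\varphi$ and $g\asymp n^{-1/2}$, and use (W1), or (W2) with $n_1\to\infty$. For every $\lambda>1$,*

$$P\Big\{M^*(2g)<\inf_{h_n/\lambda\le h\le\lambda h_n}M^*(h)\Big\}\to1.\tag{8}$$

*Consequently $h_n^*/h_n\to0$ in probability, and (1) fails.*

By (8), minimizing $M^*$ over a fixed interval $(0,\varepsilon]$ is also inconsistent. The term $1/(ng^5)$ in (6) indicates what goes wrong. It measures the noise in the second derivative of the pilot estimate, and it is of order $n^{3/2}$ when $g\asymp n^{-1/2}$.

### 3.2 Arbitrary selectors under four derivatives

One might hope to save the theorem by changing the pilot, or by minimizing the asymptotic form of $M^*$. The next result excludes every such repair. We write $h_n(m)$ to show the dependence on $m$.

**Theorem 2** *Fix $K,f,f^1$ and $m_0$ such that (D1), (D3) and (7) hold with $m=m_0$. Let $n_1=n_1(n)$ be arbitrary, and let $\hat h_n$ be any measurable function of the two samples, possibly depending on $K,f,f^1$. If $0<\rho_n=o(n^{-8/17})$, then every $\mathcal C^4$-neighbourhood of $m_0$ contains a fixed function $m$ for which, in model (7),*

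$$\frac{\hat h_n-h_n(m)}{h_n(m)}\quad\text{is not}\quad O_P(\rho_n).$$

Since $8/17<1/2$, this applies to $\rho_n=n^{-1/2}$. In particular, $\Psi_1\in\mathcal C^5$ cannot be weakened to $\Psi_1\in\mathcal C^4$ in Corollary 1(a).

## 4 Conclusions and discussion

The closed expressions of BCS are unaffected by our counterexamples. Their root-$n$ rate does not hold as stated, but it holds under the hypotheses of Corollary 1(a). The simulations in BCS use a Gaussian pilot of order $n^{-1/9}$, not $n^{-1/2}$. For a nonrandom pilot of that order, and under the other conditions of Corollary 1(b), Theorem 1 gives a relative error $O_P(n^{-2/9})$.

We have shown that four derivatives are too few, and that the Gaussian pilot with $g\asymp n^{-1/2}$ fails. We do not claim that our other additional hypotheses are necessary. Under (E$_4$), with $g\asymp n^{-1/9}$ and $n=O(n_1)$, Theorem 1 gives $n^{-4/9}$. This leaves a small gap to the barrier $n^{-8/17}$ of Theorem 2. Data-dependent pilot bandwidths are not covered.

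## Appendix

Dots denote derivatives in $h$, and $\|\cdot\|_p$ is the Lebesgue norm. The constants $c$ and $C$ may change from line to line.

### A Proof of Lemma 1

Let $\eta=\max_\ell\|\Phi_\ell-\Psi_\ell\|_{(2)}\le\min(1,\frac12\min_Jf)$. All bounds below are uniform in $x\in J$, $\Phi$ and $W$.

We have $b(0,x)=q_x(x)=0$, and $\dot b(0,x)=0$ because $K$ is symmetric. At $\Phi=\Psi$, we have $\mu_2(K)q_x''(x)=\beta(x)$ and $R(K)p_x(x)=\alpha(x)$, and $q_x'''$ and $p_x'$ are bounded. Passing from $\Psi$ to $\Phi$ changes $q_x$ and $p_x$ by $O(\eta)$ in $\mathcal C^2$. Thus

$$\ddot b=\int u^2K(u)q_x''(x+hu)\,du=\beta+O(\eta+h),\qquad v=\alpha+O(\eta+h),\qquad|\dot v|+|\ddot v|=O(1).$$

Integrating gives $\dot b=h\{\beta+O(\eta+h)\}$ and $b=\frac12h^2\{\beta+O(\eta+h)\}$. With $\tau=\eta+h+1/n$ and $h\le1$, differentiation of (3) yields

$$M_{\Phi,W}'=h^3\Big\{\int\beta^2dW+O(\tau)\Big\}-\frac1{nh^2}\Big\{\int\alpha\,dW+O(\tau)\Big\},$$

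$$M_{\Phi,W}''=3h^2\Big\{\int\beta^2dW+O(\tau)\Big\}+\frac2{nh^3}\Big\{\int\alpha\,dW+O(\tau)\Big\}.$$

For small $\varepsilon$ and large $N$, condition (4) places all four braces between two positive constants. The second line gives (5). The first shows that the derivative is negative below $cn^{-1/5}$ and positive on $(Cn^{-1/5},\varepsilon]$. Taking $(\Phi,W)=(\Psi,F_1)$ in it also gives $nh_n^5=A/B+O(n^{-1/5})$. ∎

### B Proof of Theorem 1

**Elementary bounds.** Put $e_\ell=\hat\Psi_\ell-\mathbb E\hat\Psi_\ell$. Bounding variances by second moments, and using $\|\phi\|_\infty^2\le2\|\phi\|_2\|\phi'\|_2$, we get

$$\mathbb E\|e_\ell^{(j)}\|_2^2\le\frac C{ng^{2j+1}}\quad(j\le3),\qquad\mathbb E\|e_\ell^{(j)}\|_\infty^2\le\frac C{ng^{2j+2}}\quad(j\le2).\tag{9}$$

For bounded nonrandom $\phi$, the integral $\int\phi e_\ell$ is the centred average of the variables $Y_{\ell i}(L_g*\phi)(X_i)$. Hence

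$$\mathbb E\Big(\int\phi e_\ell\Big)^2\le C\|\phi\|_\infty^2/n.\tag{10}$$

Taylor's formula with integral remainder gives

$$\|L_g*\phi-\phi\|_p\le Cg^k\|\phi^{(k)}\|_p\qquad(1\le k\le r,\ p\in\{1,\infty\}).\tag{11}$$

Finally, suppose that $\phi$ is bounded by a constant and depends only on the source sample. Then

$$\int\phi\,d(\hat W-F_1)=O_P(n_1^{-1/2}+g^r).\tag{12}$$

Indeed, given the source sample, the variance is $O(1/n_1)$. The mean is zero under (W2), and equals $\int\phi\,(L_g*f^1-f^1)=O(g^r)$ under (W3). Under (W1), the left side of (12) vanishes.

**Step 1: reduction to one point.** Uniform continuity gives $\mathbb E\hat\Psi_\ell\to\Psi_\ell$ in $\mathcal C^2$, and (9) gives $\|e_\ell\|_{(2)}=o_P(1)$. For large $n$, $\hat W$ is supported in $J$ and has total variation at most $\kappa=\|L\|_1$. By (12), the pair $(\hat\Psi,\hat W)$ therefore satisfies (4) with probability tending to one. We work on this event.

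Since $h^2+1/(nh^3)\ge n^{-2/5}$, Lemma 1 and the mean value theorem give

$$\frac{|h_n^*-h_n|}{h_n}\le Cn^{3/5}|M^{*\prime}(h_n)|\le C\,h_n^{-3}\,|M^{*\prime}(h_n)-M'(h_n)|.\tag{13}$$

From now on $h=h_n$. This value is nonrandom, and $nh^5\asymp1$.

**Step 2: the derivative as a function of nine variables.** Define

$$T_1\phi(x)=\int_0^1\!\!\int(1-t)u^2K(u)\phi''(x+thu)\,du\,dt,\qquad T_2\phi(x)=\int_0^1\!\!\int u^2K(u)\phi''(x+thu)\,du\,dt,$$

$$T_3\phi(x)=\int K(u)^2\{\phi(x+hu)-hu\,\phi'(x+hu)\}\,du.$$

These operators commute with differentiation and convolution. Each satisfies

$$\|T\phi\|_p\le C\sum_{j\le2}\|\phi^{(j)}\|_p\quad(1\le p\le\infty),\qquad\int a\,T\phi=\int\phi\,Ta,\tag{14}$$

for $\phi\in\mathcal C^2$ and compactly supported $a\in\mathcal C^2$. The inequality is Minkowski's. The identity follows by integration by parts and the symmetry of $K$.

By Taylor's formula, $b=h^2T_1q_x(x)$ and $\dot b=hT_2q_x(x)$. Also $v-h\dot v=T_3p_x(x)$. Therefore $h^{-3}M_{\Phi,W}'(h)=\int H_\Phi\,dW$, where

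$$H_\Phi=2\Big(1-\frac1n\Big)\frac{(T_1\Phi_1-m_\Phi T_1\Phi_0)(T_2\Phi_1-m_\Phi T_2\Phi_0)}{\Phi_0^2}-\frac{T_3\Phi_2-2m_\Phi T_3\Phi_1+m_\Phi^2T_3\Phi_0}{nh^5\,\Phi_0^2}.\tag{15}$$

Thus $H_\Phi(x)$ is a rational function of nine variables of the form $T\Phi_\ell(x)$, with $T\in\{\mathrm{Id},T_1,T_2,T_3\}$. Its denominators are powers of $\Phi_0(x)$. This function and its partial derivatives of orders one and two are uniformly bounded for $x\in J$ and $\Phi$ in the convex ball specified in (4).

Let $\bar\Psi=(\Psi_0,\Psi_1,\mathbb E\hat\Psi_2)$, which lies in that ball for large $n$. By (13), it remains to bound the three terms in

$$h^{-3}(M^{*\prime}-M')(h)=\int H_{\hat\Psi}\,d(\hat W-F_1)+\int(H_{\bar\Psi}-H_\Psi)f^1+\int(H_{\hat\Psi}-H_{\bar\Psi})f^1.\tag{16}$$

**Step 3: the first two terms.** The first is $O_P(n_1^{-1/2}+g^r)$. To see this, apply (12) to $H_{\hat\Psi}$, set to zero off $J$ and whenever $\hat\Psi$ is outside the ball.

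For the second, note that $\mathbb E\hat\Psi_2=L_g*\Psi_2+g^2\mu_2(L)L_g*\Psi_0$ and $g^2\mu_2(L)=O(g^r)$. The function $a_0=f^1/f^2$ belongs to $\mathcal C^r$ and has compact support. By (15) and (11), the second term is

$$-\frac1{nh^5}\int(L_g*a_0-a_0)\,T_3\Psi_2+O(g^r)=O(g^r).$$

**Step 4: the third term.** Write $\hat\Psi_\ell-\bar\Psi_\ell=e_\ell+d_\ell$, where $d_2=0$ and $d_\ell=L_g*\Psi_\ell-\Psi_\ell$ for $\ell=0,1$. By (11),

$$\|d_\ell\|_\infty=O(g^r),\qquad\|d_\ell\|_{(2)}=O(g^{\max(2,r-2)})=O(g^{r/2}).$$

Expand (15) to first order in its nine variables about their values at $\bar\Psi$. By (14) and (9), the integrated remainder is at most

$$C\sum_\ell\Big(\sum_{j\le2}\|e_\ell^{(j)}\|_2^2+\|d_\ell\|_{(2)}^2\Big)=O_P\Big(\frac1{ng^5}+g^r\Big).$$

Each of the nine linear terms has the form $\int a\,T(e_\ell+d_\ell)$. Here $a$ is $f^1$ times a partial derivative of (15) at $\bar\Psi$, so it is nonrandom, bounded and supported in $J$.

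If $T\ne\mathrm{Id}$, that partial derivative involves only $\Psi_0$, $\Psi_1$ and their images under $T_1$ and $T_2$. These are bounded in $\mathcal C^2$ by (D2), so $\|a\|_{(2)}=O(1)$. In all cases, then, $\|Ta\|_1+\|Ta\|_\infty=O(1)$, and (14) and (10) give

$$\int a\,T(e_\ell+d_\ell)=\int(Ta)\,e_\ell+\int(Ta)\,d_\ell=O_P(n^{-1/2})+O(g^r).$$

Inserting these bounds in (16) and (13) proves (6). ∎

### C Proof of Proposition 1

Put

$$\hat f_t(x)=\frac1n\sum_iK_t(x-X_i),\qquad Z_t(x)=\frac1n\sum_iK_t(x-X_i)\{Y_i-m(x)\}.$$

Let $b^*$ and $v^*$ denote $b$ and $v$ at $\hat\Psi$, and let $\|\cdot\|$ be the norm of $L^2(\hat W)$. With $t=(h^2+g^2)^{1/2}$, we have $K_h*K_g=K_t$, and so

$$b^*(h,\cdot)=Z_t/\hat f_g-\hat f_tZ_g/\hat f_g^{\,2}.\tag{17}$$

We use Theorem A of Silverman (1978): for the Gaussian kernel and uniformly continuous $f$, the conditions $g\to0$ and $ng/\log n\to\infty$ imply $\|\hat f_g-f\|_\infty\to0$ almost surely. It follows that $\hat f_t=K_h*\hat f_g\to f$, uniformly in $x$ and in $h\le\lambda h_n$.

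**A law of large numbers.** Let $G$ be a finite linear combination of centred normal densities. Define $Z^G$ as $Z_g$, with $G$ in place of $K$. We claim that

$$ng\,\|Z^G/f\|^2\to A\,R(G)/R(K)\quad\text{in probability}.\tag{18}$$

Replacing $Y_i-m(x)$ by $U_i$ changes $Z^G(x)$ by a variable whose second moment is $O(g^2+g/n)=o(1/(ng))$, uniformly in $x$. So it suffices to treat $S(x)=n^{-1/2}\sum_i\xi_i(x)$, where $\xi_i(x)=g^{1/2}G_g(x-X_i)U_i$. These summands are centred, and

$$\operatorname{Cov}\{S(x)^2,S(y)^2\}=2\Big(1-\frac1n\Big)\{\mathbb E\,\xi_1(x)\xi_1(y)\}^2+\frac1n\operatorname{Cov}\{\xi_1(x)^2,\xi_1(y)^2\}.$$

The last term is $O(1/(ng))$. The first is bounded, and it tends to zero for $x\ne y$. Also $\mathbb ES(x)^2\to R(G)f(x)$ uniformly. Dominated convergence and Chebyshev's inequality give (18) under (W1). Since $\mathbb ES(x)^4$ is bounded, passing to (W2) adds only $O_P(n_1^{-1/2})$.

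**The value at $h=2g$.** Apply (18) to $K$, $K_{\sqrt5}$ and $K_{\sqrt5}-K$. Then (17) gives

$$ng\|b^*\|^2\to A\,\frac{R(K_{\sqrt5}-K)}{R(K)}=A\Big(1+\frac1{\sqrt5}-\frac2{\sqrt3}\Big).$$

Next, $K^2=R(K)K_{1/\sqrt2}$. With $s=\sqrt3g$ and $d=Z_g/\hat f_g$, this gives

$$v^*=\frac{R(K)}{\hat f_g^{\,2}}\{V-2dZ_s+(d^2+g^2)\hat f_s\},\qquad V(x)=\frac1n\sum_iK_s(x-X_i)\{Y_i-m(x)\}^2.$$

Uniformly in $x$, $V(x)$ has mean $f(x)+o(1)$ and variance $O(1/(ng))$. By (18), $\|d\|$ and $\|Z_s\|$ are $o_P(1)$. Hence $\int v^*d\hat W\to A$, and

$$ng\,M^*(2g)\to A\Big(\frac32+\frac1{\sqrt5}-\frac2{\sqrt3}\Big)<0.8A\quad\text{in probability}.$$

**The values for $h_n/\lambda\le h\le\lambda h_n$.** In this range,

$$Z_t=\mathbb EZ_t+K_h*e_1-m\,(K_h*e_0),\qquad \mathbb EZ_t=O(h_n^2)\ \text{ on }J.$$

Further Gaussian smoothing cannot increase a supremum norm. Applying (9) with bandwidth $(h_n^2/\lambda^2+g^2)^{1/2}$, we obtain for $\ell=0,1$

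$$\sup_h\|K_h*e_\ell\|_\infty\le\|K_{h_n/\lambda}*e_\ell\|_\infty=O_P(n^{-3/10}).$$

Since $(ng)^{-1/2}\asymp n^{-1/4}$, the term $Z_t$ in (17) is uniformly negligible. By (18), $ng\|b^*\|^2\to A$ in probability, uniformly over this range. As $v^*\ge0$, we get $ng\inf_hM^*(h)\ge A+o_P(1)$, which proves (8).

Finally, $M^*$ is continuous and $M^*(0+)=\infty$. On the event in (8), it therefore has a local minimizer below $h_n/\lambda$ for large $n$. Since $\lambda$ is arbitrary, $h_n^*/h_n\to0$ in probability. ∎

### D Proof of Theorem 2

Write $P_m$ for the law of the two samples and $M_m$ for the theoretical criterion. Inside the given neighbourhood, choose a closed ball $\mathcal B$ about $m_0$. Take it so small that $B>0$ throughout and that the triples $(f,mf,(m^2+1)f)$ satisfy (4) relative to $m_0$. For $n\ge N$, Lemma 1 and the mean value theorem give

$$|h_n(m_2)-h_n(m_1)|\asymp n^{2/5}\,|M_{m_2}'(h_n(m_1))|,\quad\text{uniformly in }m_1,m_2\in\mathcal B.\tag{19}$$

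In particular, $h_n(\cdot)$ is continuous on $\mathcal B$.

**Step 1: from pointwise to locally uniform bounds.** Suppose that the rate $\rho_n$ holds at every $m\in\mathcal B$. Then $\mathcal B$ is the union, over integers $k\ge N$, of

$$\mathcal E_k=\big\{m\in\mathcal B:\ P_m\big(|\hat h_n-h_n(m)|>kn^{-1/5}\rho_n\big)\le\tfrac1{10}\text{ for all }n\ge k\big\}.$$

For fixed $n$, the map $m\mapsto P_m$ is continuous in total variation. Together with the continuity of $h_n(\cdot)$ and Fatou's lemma, this shows that each $\mathcal E_k$ is closed. By Baire's theorem, some $\mathcal E_k$ contains an open ball of $\mathcal C^4$. Fix this $k$, and let $m$ be the centre of that ball.

Choose an interval $I=[x_0,x_1]$ of positive length on which $f^1$ is bounded away from zero, and a smooth function $\phi\ne0$ supported in $(0,1)$. Let $\delta=n^{-2/17}$ and

$$w_j(x)=\eta\,\delta^4\phi\Big(\frac{x-x_0}\delta-j\Big)\quad(0\le j<\lfloor|I|/\delta\rfloor),\qquad w_\omega=\sum_j\omega_jw_j,\quad\omega_j=\pm1.$$

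The $w_j$ have disjoint supports, so $\|w_\omega^{(i)}\|_\infty\le C\eta\delta^{4-i}$ for $i\le4$. Hence, for a small fixed $\eta>0$, all the functions $m+w_\omega$ lie in $\mathcal E_k$.

**Step 2: the optimal bandwidths are separated.** Put $h=h_n(m)$. In model (7), $M_m'(h)$ is a constant plus a quadratic form in the regression function. That form is $Q(w)=M'_{(f,wf,w^2f),F_1}(h)$. Since $M_m'(h)=0$, the parallelogram law gives

$$M_{m+w}'(h)+M_{m-w}'(h)=2Q(w).\tag{20}$$

For the triple $(f,wf,w^2f)$ with $w=w_\omega$, uniformly in $x\in J$ and $\omega$,

$$q_x''(x)=w''(x)+O(\delta^3),\qquad\|q_x'''\|_\infty=O(\delta),\qquad\|p_x\|_{(1)}=O(\delta^7).$$

Since $h=o(\delta)$, it follows that $\ddot b(t,x)=\mu_2(K)w''(x)+o(\delta^2)$ for $t\le h$. Integrating as in Appendix A, and using $nh^5\asymp1$, we obtain

$$Q(w)=h^3\Big\{\mu_2(K)^2\int(w'')^2dF_1+o(\delta^4)\Big\}\ge c\,\eta^2h^3\delta^4$$

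for large $n$. By (19) and (20), at least one member of each pair $\pm\omega$ satisfies

$$|h_n(m+w_\omega)-h_n(m)|\ge c\,\eta^2n^{-1/5}n^{-8/17}>2kn^{-1/5}\rho_n.$$

Let $\bar P$ be the average of the laws $P_{m+w_\omega}$. The event $\{|\hat h_n-h_n(m)|\le kn^{-1/5}\rho_n\}$ has $P_m$-probability at least $0.9$. Its $\bar P$-probability is at most $\frac12\cdot0.1+\frac12=0.55$. Thus the total variation distance between $P_m$ and $\bar P$ is at least $0.35$.

**Step 3: the laws are close.** Condition on all covariates, whose distribution is the same under both laws. Put $s_j=\sum_iw_j(X_i)^2$ and $S_j=\sum_iw_j(X_i)\{Y_i-m(X_i)\}$. Under $P_m$, the $S_j$ are independent $N(0,s_j)$ variables. The likelihood ratio of $\bar P$ to $P_m$ is

$$\Lambda=\prod_je^{-s_j/2}\cosh S_j,$$

and its conditional second moment under $P_m$ is $\prod_j\cosh s_j\le\exp(\frac12\sum_js_j^2)$.

Now $s_j\le C\eta^2\delta^8N_j$, where $N_j$ is the number of $X_i$ in the support of $w_j$. This count is binomial with mean $O(n\delta)$, and $n\delta\ge1$, so $\mathbb EN_j^2=O(n^2\delta^2)$. Jensen's inequality, applied conditionally, bounds the Kullback–Leibler divergence by

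$$\mathrm{KL}(\bar P\,\|\,P_m)\le\tfrac12\sum_j\mathbb Es_j^2\le C\eta^4n^2\delta^{17}=C\eta^4.$$

By Pinsker's inequality, the total variation distance is at most $C\eta^2$, with $C$ independent of $\eta$. For $\eta$ small enough, this contradicts Step 2. ∎
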